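\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title[A short proof of the Demni--Hamdi moment formulas]
{A short proof of the Demni--Hamdi moment formulas for symmetries rotated by a unitary Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $R,S$ be deterministic self-adjoint symmetries and let $(U_t)_{t\geq0}$ be a unitary Brownian motion. By means of stochastic calculus on tensor powers and Schur--Weyl duality, Demni and Hamdi obtained a differential equation for the moments of $RU_tSU_t^{\star}$, together with an expression of these moments through a unitary bridge. We deduce both results from the computation of a single mixed derivative of a scalar function, which is valid for arbitrary matrices. We also describe the bridge by a coupling of the two occurrences of $U_t$.
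\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The angles between a fixed subspace of $\mathbb{C}^N$ and a uniformly distributed one are described by the Jacobi Unitary Ensemble (\cite{Col}). When the second subspace is moved by a unitary Brownian motion, one obtains the Hermitian Jacobi process, whose moments are studied in \cite{DD,DHS,DH2}. Its large-size counterpart is the free Jacobi process (\cite{Dem}), an example of Voiculescu's liberation (\cite{Voi}). In both settings it is convenient to trade the two projections $P,Q$ for the symmetries $2P-I$ and $2Q-I$, because a binomial formula relates the moments of the two products (\cite{DHH,Ham}). In the free setting, the product of a centered symmetry with its own rotation is then distributed as a free unitary Brownian motion at the doubled time (\cite{DHH}).

Demni and Hamdi \cite{DH} determined what becomes of this doubling of time in finite dimension and for arbitrary traces. To state their results, let $(U_t)_{t\geq0}$ be the Brownian motion on the group $\mathbb{U}_N$ of $N\times N$ unitary matrices, normalized as in Section~\ref{sec:reminder}, and let $\tr=(1/N)\Tr$. Given deterministic $N\times N$ complex matrices $R,S$, set
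\begin{equation*}
A_t:=RU_tSU_t^{\star},\qquad F_n(t):=\E[\tr(A_t^n)],\qquad \alpha:=\tr(R),\qquad \beta:=\tr(S).
\end{equation*}
The next two statements are Theorems 1.1 and 1.2 of \cite{DH}, where $R,S$ are self-adjoint symmetries and $n\geq2$. We give them under the weaker assumptions that our proof uses. The first one is the matrix version of an equation found by Hamdi in the free setting \cite[Proposition 2.1]{Ham}.

\begin{teo}\label{ode}
Assume $R^2=S^2=I$. Then, for all $n\geq1$ and $t\geq0$,
\begin{equation*}
\frac{d}{dt}F_n(t)=-nF_n(t)-n\sum_{p=1}^{n-1}\E\big[\tr(A_t^p)\tr(A_t^{n-p})\big]+
\begin{cases}
n^2\alpha\beta, & n\text{ odd},\\[2pt]
\dfrac{n^2}{2}(\alpha^2+\beta^2), & n\text{ even}.
\end{cases}
\end{equation*}
\end{teo}

The second one compares $A_t$ with $RSU_{2t}$.

\begin{teo}\label{expression}
Assume $S^2=I$. Let $(V_t)_{t\geq0}$ be an independent copy of $(U_t)_{t\geq0}$ and set
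\begin{equation*}
\nu_n(t):=\E\big[\tr\big((RSU_t)^n\big)\big],\qquad B_s:=V_{2(t-s)}A_s,\quad 0\leq s\leq t.
\end{equation*}
Then, for all $n\geq1$ and $t\geq0$,
\begin{align}
F_n(t)=\nu_n(2t)&+n\beta\int_0^t\E\big[\tr(B_s^{n-1}V_{2(t-s)}R)\big]\,ds\nonumber\\
&+n\sum_{p=1}^{n-1}\int_0^t\E\big[\tr(B_s^{n-p-1}V_{2(t-s)}R)\,\tr(B_s^{p-1}V_{2(t-s)}R)\big]\,ds.\label{Exp}
\end{align}
\end{teo}

In \cite{DH}, the proof of Theorem~\ref{ode} and both proofs of Theorem~\ref{expression} start from a stochastic differential equation for $A_t^{\otimes n}$ and return to traces through the action of the symmetric group. The free argument in \cite{Ham}, which concerns the differential equation only, applies It\^o's formula to $A_t^n$. In each case, a drift and four bracket terms are evaluated, and a sum over pairs of positions is then reindexed and symmetrized.

Our proof replaces these computations by a single one. We let the factors on the two sides of $S$ vary independently, which leads to the scalar function
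\begin{equation*}
(x,y)\longmapsto\tr\big[(e^{x\xi}Me^{y\xi}D)^n\big],
\end{equation*}
where $M,D$ are any matrices and $\xi$ is skew-Hermitian. Rotating $M$ means taking $y=-x$, so that the generator of the rotation is $\frac12\partial_x^2+\frac12\partial_y^2-\partial_x\partial_y$, summed over an orthonormal basis of directions $\xi$. The first two terms give equal contributions, and this is the doubling of time. The third one gives both the constant in Theorem~\ref{ode} and all the integrals in Theorem~\ref{expression}. Moreover, only this mixed derivative has to be computed, since the pure ones are its special case $M=I$.

The tools we use are classical. They are the generator of $(U_t)_{t\geq0}$ and one of the so-called magic formulas (\cite{Sen}, \cite[Lemma 4.4]{LM}, \cite{DHK}), and we include their short verifications. The case $M=I$ is the known formula for the Laplacian of $\tr(U^n)$ (see \cite[Theorem 3.3]{DHK}), and the way in which the Laplacian cuts words in unitary matrices and their inverses is studied in general in \cite{Lev2}. We also keep two ideas from the earlier proofs: the differentiation along the bridge $(B_s)$, from \cite[Section 5]{DH}, and the evaluation of odd words in two symmetries, from \cite{Ham}.

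Here is the plan of the paper. Section~\ref{sec:reminder} recalls the two tools. Section~\ref{sec:mixed} contains the computation of the mixed derivative, and Section~\ref{sec:proofs} deduces the theorems from it. Section~\ref{sec:bridge}, which the proofs do not need, explains the form of the bridge when $R$ is unitary.

Throughout, the integers $N,n\geq1$ are fixed, $\mathcal{M}_N$ is the space of $N\times N$ complex matrices, and $(E_{k,l})$ is its canonical basis.

\section{Reminder: a magic formula and the unitary Brownian motion}\label{sec:reminder}

\subsection{The magic formula}
Equip the real space of skew-Hermitian matrices with the inner product $-N\Tr(\xi\eta)$. An orthonormal basis $\mathcal{B}$ is formed by
\begin{equation*}
\frac{E_{k,l}-E_{l,k}}{\sqrt{2N}},\quad \frac{i(E_{k,l}+E_{l,k})}{\sqrt{2N}}\quad(1\leq k<l\leq N),\qquad \frac{iE_{k,k}}{\sqrt N}\quad(1\leq k\leq N).
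\end{equation*}
Grouping the two elements attached to each pair $k<l$, we find for every $M\in\mathcal{M}_N$:
\begin{equation}\label{magic}
\sum_{\xi\in\mathcal{B}}\xi M\xi=-\frac1N\sum_{k,l=1}^NE_{k,l}ME_{l,k}=-\tr(M)\,I.
\end{equation}

\subsection{The generator}
Let $X_t=\sum_{\xi\in\mathcal{B}}b_\xi(t)\xi$, where the $b_\xi$ are independent standard real Brownian motions. The unitary Brownian motion is the $\mathbb{U}_N$-valued solution of $dU_t=U_t\,dX_t-\frac12U_t\,dt$ with $U_0=I$. If $f(U)$ is a polynomial in the entries of $U$ and $U^{\star}$, then
\begin{equation}\label{heat}
\E[f(U_t)]=f(I)+\frac12\int_0^t\E[\Delta f(U_r)]\,dr,\qquad
\Delta f(U):=\sum_{\xi\in\mathcal{B}}\frac{d^2}{dx^2}\Big|_{x=0}f(Ue^{x\xi}).
\end{equation}
This is It\^o's formula (see \cite[Proposition 2.1]{LM}). Indeed, $\sum_\xi\xi^2=-I$ by \eqref{magic}, so that, in terms of the real differentials of $f$,
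\begin{equation*}
\frac12\Delta f(U)=-\frac12f'(U)[U]+\frac12\sum_{\xi\in\mathcal{B}}f''(U)[U\xi,U\xi].
\end{equation*}
At $U=U_t$ this is the drift of $f(U_t)$. The stochastic integral is centered because its integrand is bounded.

\section{A mixed derivative and the equations for the two-time moments}\label{sec:mixed}

In this section, $R,S\in\mathcal{M}_N$ are arbitrary. For $M,D\in\mathcal{M}_N$, define
\begin{equation}\label{Gamma}
\Gamma(M,D):=n\sum_{p=0}^{n-1}\tr\big[(MD)^pM\big]\,\tr\big[(DM)^{n-1-p}D\big].
\end{equation}
By the trace property, $\Gamma(I,MD)=\Gamma(I,DM)$, and $\Gamma$ is unchanged when both of its arguments are conjugated by the same unitary matrix.

\begin{lem}\label{mixed}
Let $M,D\in\mathcal{M}_N$ and $g_\xi(x,y):=\tr[(e^{x\xi}Me^{y\xi}D)^n]$. At $x=y=0$,
\begin{equation*}
\sum_{\xi\in\mathcal{B}}\partial_x\partial_yg_\xi=-\Gamma(M,D),\qquad
\sum_{\xi\in\mathcal{B}}\partial_x^2g_\xi=\sum_{\xi\in\mathcal{B}}\partial_y^2g_\xi=-\Gamma(I,MD).
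\end{equation*}
\end{lem}

\begin{proof}
The trace property gives $\partial_xg_\xi(0,y)=n\tr[\xi(Me^{y\xi}D)^n]$, and therefore
\begin{equation*}
\partial_x\partial_yg_\xi(0,0)=n\sum_{p=0}^{n-1}\tr\big[\xi\,(MD)^pM\,\xi\,(DM)^{n-1-p}D\big].
\end{equation*}
Summing over $\xi$ with \eqref{magic} proves the first identity. The other two are the first one for the pairs $(I,MD)$ and $(I,DM)$, since the functions attached to these pairs are $g_\xi(x+y,0)$ and $g_\xi(0,x+y)$.
\end{proof}

We now give separate times to the independent Brownian motions $U$ and $V$. For $u,s\geq0$, set
\begin{equation*}
W_u:=V_{2u}R,\qquad T_s:=U_sSU_s^{\star},\qquad J(u,s):=\E\big[\tr\big((W_uT_s)^n\big)\big].
\end{equation*}

\begin{pro}\label{twotime}
For any $R,S\in\mathcal{M}_N$, the function $J$ is of class $C^1$ on $[0,\infty)^2$, and
\begin{equation*}
\partial_uJ=-\E[\Gamma(I,W_uT_s)],\qquad
\partial_sJ=-\E[\Gamma(I,W_uT_s)]+\E[\Gamma(T_s,W_u)].
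\end{equation*}
\end{pro}

\begin{proof}
For $V,U\in\mathbb{U}_N$, write $W=VR$, $T=USU^{\star}$ and $f(V,U)=\tr[(WT)^n]$. By the trace property,
\begin{align*}
f(Ve^{x\xi},U)&=g_\xi(x,0)&&\text{for }(M,D)=(RT,V),\\
f(V,Ue^{x\xi})&=g_\xi(x,-x)&&\text{for }(M,D)=(S,U^{\star}WU).
\end{align*}
The last pair is conjugate to $(T,W)$. Hence Lemma~\ref{mixed} yields
\begin{equation*}
\Delta_Vf=-\Gamma(I,WT),\qquad \Delta_Uf=-2\Gamma(I,WT)+2\Gamma(T,W).
\end{equation*}
Now $J(u,s)=\E[f(V_{2u},U_s)]$. By independence we may apply \eqref{heat} in each variable separately, which gives $\partial_uJ=\E[\Delta_Vf(V_{2u},U_s)]$ and $\partial_sJ=\frac12\E[\Delta_Uf(V_{2u},U_s)]$. Both are continuous in $(u,s)$ by dominated convergence.
\end{proof}

\section{Proofs of the two theorems}\label{sec:proofs}

Since $F_n(t)=J(0,t)$ and $\nu_n(2t)=J(t,0)$, it remains to read Proposition~\ref{twotime} along the axis $u=0$ and along the segment $u+s=t$.

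\begin{proof}[Proof of Theorem \ref{ode}]
At $u=0$, the proposition says that
\begin{equation*}
F_n'(t)=-n\sum_{p=0}^{n-1}\E\big[\tr(A_t^p)\tr(A_t^{n-p})\big]+\E[\Gamma(T_t,R)],
\end{equation*}
and the term $p=0$ is $-nF_n(t)$. The words $(T_tR)^pT_t$ and $(RT_t)^{n-1-p}R$ which occur in $\Gamma(T_t,R)$ are palindromes of odd length in the involutions $T_t$ and $R$. Each is thus conjugate to its middle letter. If $n$ is odd, the two middle letters differ, and each of the $n$ products in \eqref{Gamma} equals $\alpha\beta$. If $n$ is even, they agree, and the products are alternately $\beta^2$ and $\alpha^2$. So $\Gamma(T_t,R)$ equals $n^2\alpha\beta$ in the first case and $n^2(\alpha^2+\beta^2)/2$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{expression}]
Integrating the derivative of $s\mapsto J(t-s,s)$ over $[0,t]$, we get
\begin{equation}\label{general}
F_n(t)-\nu_n(2t)=\int_0^t\E[\Gamma(T_s,W_{t-s})]\,ds.
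\end{equation}
Write $T=T_s$ and $W=W_{t-s}=V_{2(t-s)}R$, so that $WT=B_s$ and $T^2=I$. The trace of $(TW)^pT$ equals $\beta$ for $p=0$, and equals $\tr(TB_s^{p-1}WT)=\tr(B_s^{p-1}W)$ for $p\geq1$. Thus
\begin{equation*}
\Gamma(T,W)=n\beta\tr(B_s^{n-1}W)+n\sum_{p=1}^{n-1}\tr(B_s^{p-1}W)\tr(B_s^{n-1-p}W),
\end{equation*}
and \eqref{general} becomes \eqref{Exp}.
\end{proof}

\begin{rem}
Formula \eqref{general} holds for all $R,S\in\mathcal{M}_N$. The relation $S^2=I$ serves only to shorten one word in the last step.
\end{rem}

\begin{rem}
For two symmetries and $n=2$, the term with the factor $n\beta$ in \eqref{Exp} is $2\beta^2t+o(t)$ as $t\to0$, because $\tr(RSR)=\beta$. It therefore cannot be dropped when $\alpha=0$ and $\beta\neq0$, as is done in Corollary 4.2 of the arXiv version of \cite{DH}. This has no effect on the two theorems.
\end{rem}

\section{A second look at the bridge}\label{sec:bridge}

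The authors of \cite{DH} ask for a non-analytic reason for the appearance of $(B_s)$. We offer the following one: up to conjugation, $B_s$ is what becomes of $RU_tSU_t^{\star}$ when the two occurrences of $U_t$ share only a piece of duration $s$. Three Brownian motions are arranged in a similar way in the covariance formula of L\'evy and Ma\"ida \cite[Definition 2.4]{LM}. We use the standard facts that the law of $U_r$ is invariant under inversion and under unitary conjugation, and that the product of independent copies of $U_r$ and $U_{r'}$ has the law of $U_{r+r'}$ (see \cite{Lev,Lia}).

\begin{pro}
Assume that $R$ is unitary and fix $0\leq s\leq t$. Let $Y,Z$ be copies of $U_{t-s}$ such that $Y,Z,U_s$ are independent. Then $YU_s$ and $ZU_s$ both have the law of $U_t$, and
\begin{equation*}
C:=R\,(YU_s)\,S\,(ZU_s)^{\star}
\end{equation*}
is unitarily conjugate to a random matrix with the law of $B_s$.
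\end{pro}

\begin{proof}
The first assertion is the convolution property. Next, $Z^{\star}CZ=Z^{\star}(RYR^{\star})A_s$. The three factors $Z^{\star}$, $RYR^{\star}$ and $A_s$ are independent, and the first two have the law of $U_{t-s}$. Their product $Z^{\star}(RYR^{\star})$ therefore has the law of $V_{2(t-s)}$.
\end{proof}

In this description, $F_n(t)$ corresponds to two equal copies of $U_t$, and $\nu_n(2t)$ to two independent ones. The time $2(t-s)$ is the total duration of the two pieces which are not shared.

\end{document}
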